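\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\intd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon_{\mathrm{score}}}
\allowdisplaybreaks

\title{A short proof of the KL error bound for generating paths of
stochastic differential equations with diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Zha and Zhou bounded the Kullback--Leibler (KL) divergence between the
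discretely observed paths of a Markovian stochastic differential equation and
the paths produced by a sequence of conditional diffusion models. This paper
gives a short proof of their theorem, for the same Euler--Maruyama sampler,
without early stopping and for every step size. Each step of the sampler is
Gaussian, so the Gaussian logarithmic Sobolev inequality bounds its error by a
difference of scores at two neighboring grid points, and the resulting terms
telescope. The analysis of the sampler takes two lemmas and no stochastic
calculus. It also lowers the powers of the diffusion horizon in the bound.
\end{abstract}

\section{Introduction}

Many time series are modeled by stochastic differential equations (SDEs) whose
coefficients are not known. To simulate such an equation from data,
\citet{gao2025} train one conditional diffusion model for each observation
time, draw an increment given the current state, and add up the increments.
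Their main theorem bounds the Kullback--Leibler (KL) divergence between the
true and the generated path distributions by the sum of an initialization
error, a score matching error and a discretization error.

Nearly all of their proof concerns a single diffusion model. The noise schedule
depends on time, the sampler freezes both the drift and the diffusion
coefficient over each step, and it runs all the way to the data distribution.
Their analysis of this sampler takes twelve lemmas, in addition to several
taken from \citet{chen2023} and \citet{benton2024}. It differentiates a KL
divergence along two Fokker--Planck equations, derives an SDE for the score,
propagates Lipschitz continuity at low noise levels, and applies stochastic
localization at high ones.

In this paper we avoid these steps by never looking between the grid points.
The idea is easiest to see when noise is added without rescaling. Let $X$ have
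density $p$, and let $Y=X+\sqrt\delta\,\xi$ with $\xi$ an independent standard
Gaussian vector. Given $Y=y$, the true law of $X$ and its Euler approximation
$\cN(y+\delta\hat s(y),\delta I_d)$ have the scores
\[
 \nabla\log p(x)+\frac{y-x}{\delta}
 \qquad\text{and}\qquad
 \hat s(y)+\frac{y-x}{\delta}.
\]
The terms of order $1/\delta$ agree. The second law is Gaussian and therefore
satisfies a logarithmic Sobolev inequality, whatever the data may be. Hence the
expected KL divergence between the two laws is at most
$\frac\delta2\mE\|\nabla\log p(X)-\hat s(Y)\|^2$. If $\hat s$ is the score of
$Y$, this equals $\delta/2$ times the Fisher information lost in passing from
$X$ to $Y$, and such losses telescope. This observation leads to the following
contributions.
\begin{itemize}
\item First, we prove Theorem~1 of \citet{gao2025} from two short lemmas about
one noising step. We need no reverse-time SDE, no change of measure, no
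derivative in time, and no Hessian of a noised density.
\item Second, the resulting bound is somewhat stronger. The powers of the
diffusion horizon drop from $3$ to $2$ in the score matching error and from $6$
to $4$ in the discretization error. Moreover, the Lipschitz condition on the
score is used only to bound a Fisher information.
\end{itemize}

Two lines of earlier work are closest to ours. In continuous time,
\citet{conforti2025} control the discretization error by the Fisher information
of the data relative to the standard Gaussian, and \citet{strasman2024} extend
this to time-dependent schedules. We take from \citet{conforti2025} the use of
the relative score and the telescoping of its second moment. Both papers use
time reversal, It\^o calculus for the score and Girsanov's theorem, and both
treat an exponential integrator that has the same diffusion coefficient as the
true reverse process. The sampler studied here does not. For the
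Euler--Maruyama scheme itself, \citet{wu2026} obtain a second-order rate by
backward error analysis, under additional smoothness conditions.

In discrete time, \citet{reeves2025} give a short analysis based on the I--MMSE
identity, and \citet{wainwright2026} gives a short proof of a bound in terms of
the growth of the denoising error. These are the simplest earlier arguments
that we know. They bound the error of a step by integrating over the noise
levels inside it. They concern a different sampler, whose variance equals that
of the Gaussian bridge to the data point, and they compare its output with a
smoothed target. Using them for the present theorem would require further
arguments to change the sampler and to remove the smoothing. The logarithmic
Sobolev inequality is related to the I--MMSE identity, but it holds for a
Gaussian of any mean and any variance. We can therefore apply it directly to
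the given sampler, including its last step, without computing any entropy.

We have not seen the inequality applied to the sampler's transition kernel in
this way. The other ingredients are known and are credited where they occur. We
are also not aware of another proof of the theorem of \citet{gao2025}; its
recent extension to jump diffusions by \citet{zhao2026} invokes their bound for
a single diffusion model.

Section~\ref{sec:problem} describes the target SDE and the generative model.
Section~\ref{sec:error} states the error bounds and derives the main theorem,
and Section~\ref{sec:conclusion} concludes. The two supporting propositions are
proved in the appendices.

\section{Problem Formulation and Methodology}\label{sec:problem}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\cN(m,vI_d)$
for an isotropic Gaussian law on $\mR^d$, and $\cN(\cdot;m,vI_d)$ for its
density. Put $\gamma=\cN(0,I_d)$. A law and its density share the same symbol.
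The score of a $C^1$ density $p$ is $\nabla\log p$, taken to be zero where $p$
vanishes, and its Fisher information is $J(p)=\int\|\nabla\log p\|^2p$. The
constants in $\lesssim$ and $O(\cdot)$ depend only on the schedule parameters
$a$ and $b$ introduced below.

\subsection{Problem Formulation}

The target is the solution in $\mR^d$ of
\begin{equation}\label{eq:sde}
 \intd X(t)=\mu(t,X(t))\,\intd t+\Sigma(t,X(t))\,\intd W(t),\qquad t\in[0,T],
\end{equation}
where $W$ is a standard Brownian motion and $X(0)=x(0)$ is deterministic. It is
observed at the times $t_n=n\Delta t$ for $0\le n\le N_T=T/\Delta t$. Let $P$
be the law of $(X(t_1),\dots,X(t_{N_T}))$, and let $p_n(\cdot|x)$ be the law of
the increment $X(t_{n+1})-X(t_n)$ given $X(t_n)=x$.

\subsection{Review of Conditional Diffusion Models}\label{sec:review}

Let $p(\cdot|c)$ be a law on $\mR^d$ that depends on a condition $c$. Fix
$a,b>0$, a horizon $T_g>0$ and a number of steps $K\ge1$. Put
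$\beta(\tau)=a\tau+b$, $h=T_g/K$ and $\tau_k=kh$. The forward process of
\citet{song2021} is
\[
 \intd Y(\tau)=-\tfrac12\beta(\tau)Y(\tau)\,\intd\tau
 +\sqrt{\beta(\tau)}\,\intd B(\tau),\qquad Y(0)\sim p(\cdot|c),
\]
with $B$ an independent standard Brownian motion. We use only its values
$Y_k=Y(\tau_k)$ on the grid, which satisfy
\begin{equation}\label{eq:forward}
 Y_k=\alpha_kY_{k-1}+\sigma_k\xi_k,\qquad
 \alpha_k=\exp\Big(-\frac12\int_{\tau_{k-1}}^{\tau_k}\beta\Big),\qquad
 \sigma_k=\sqrt{1-\alpha_k^2}.
\end{equation}
Here the $\xi_k\sim\gamma$ are independent of each other and of $Y_0$. Let
$q_k(\cdot|c)$ be the density of $Y_k$.

Given an estimate $s_\theta(\tau_k,\cdot,c)$ of the score of $q_k(\cdot|c)$,
the Euler--Maruyama sampler draws $Z_K\sim\gamma$ and computes, for
$k=K,\dots,1$,
\begin{equation}\label{eq:sampler}
 Z_{k-1}=\Big(1+\frac{\delta_k}2\Big)Z_k+\delta_k\,s_\theta(\tau_k,Z_k,c)
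 +\sqrt{\delta_k}\,\zeta_k,\qquad \delta_k=h\beta(\tau_k),
\end{equation}
with independent $\zeta_k\sim\gamma$. This is the sampler of \citet{gao2025},
with the steps numbered in the opposite order. We denote the law of its output
$Z_0$ by $\hat p(\cdot|c)$, and its score error at step $k$ by
\[
 e_k^2(c)=\mE_{Y_k\sim q_k(\cdot|c)}
 \|\nabla\log q_k(Y_k|c)-s_\theta(\tau_k,Y_k,c)\|^2 .
\]

\subsection{Generation of SDE Paths}

For each $n<N_T$, take a model as above with target $p_n(\cdot|x)$, condition
$x$, horizon $T_n$ and $K_n$ steps. Write $\hat p_n(\cdot|x)$ for its output
law and $e_{n,k}^2(x)$ for its score errors. Starting from
$\hat X(t_0)=x(0)$, obtain $\hat X(t_{n+1})$ by adding to $\hat X(t_n)$ a fresh
draw from $\hat p_n(\cdot|\hat X(t_n))$. Let $\hat P$ be the law of
$(\hat X(t_1),\dots,\hat X(t_{N_T}))$.

\section{Error Analysis}\label{sec:error}

We split $\KL(P\|\hat P)$ over the observation times in
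Section~\ref{sec:decomp}, bound the error of one diffusion model in
Section~\ref{sec:cdm}, and combine the two in Section~\ref{sec:main}.

\subsection{Decomposition of the KL Error}\label{sec:decomp}

\begin{assumption}\label{ass:sde}
The coefficients $\mu$ and $\Sigma$ are globally Lipschitz and of linear growth
in the state, uniformly in $t\in[0,T]$.
\end{assumption}

Under this assumption the solution of \eqref{eq:sde} is a Markov process. It
obeys the standard moment estimate \citep[Theorem~4.5.4]{kloeden1992}
\begin{equation}\label{eq:moment}
 \mE\|X(t_{n+1})-X(t_n)\|^2\le V_n:=M_2(t_n;T)\,e^{C_M\Delta t}\Delta t<\infty,
\end{equation}
where, in the notation of \citet{gao2025},
$M_2(t_n;T)=D_1(T-t_n+1)(1+\mE\|X(t_n)\|^2)$, and $D_1$ and $C_M$ are
determined by the Lipschitz and growth constants.

We recall the chain rule for the KL divergence
\citep[Theorem~C.3.1]{dupuis1997}. Let $U=(U_0,\dots,U_N)$ and $\hat U$ be
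Markov chains on $\mR^d$ with initial laws $\nu,\hat\nu$ and transition kernels
$Q_j,\hat Q_j$. Then, as an identity in $[0,\infty]$,
\begin{equation}\label{eq:chain}
 \KL\big(\mathrm{Law}(U)\,\|\,\mathrm{Law}(\hat U)\big)=\KL(\nu\|\hat\nu)
 +\sum_{j=0}^{N-1}\mE\,\KL\big(Q_j(\cdot|U_j)\,\|\,\hat Q_j(\cdot|U_j)\big).
\end{equation}
It yields the same reduction to increments as in \citet{gao2025}; see
Appendix~\ref{app:path}.

\begin{proposition}\label{prop:path}
Under Assumption~\ref{ass:sde},
\[
 \KL(P\|\hat P)=\sum_{n=0}^{N_T-1}
 \mE\,\KL\big(p_n(\cdot|X(t_n))\,\|\,\hat p_n(\cdot|X(t_n))\big).
\]
\end{proposition}

\subsection{Error Bound for Conditional Diffusion Models}\label{sec:cdm}

Our main tool is the Gaussian logarithmic Sobolev inequality
(\citealp{gross1975}; \citealp[Proposition~5.5.1]{bakry2014}): for every $C^1$
probability density $\rho$ on $\mR^d$, every $m\in\mR^d$ and every $v>0$,
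\begin{equation}\label{eq:lsi}
 \KL\big(\rho\,\|\,\cN(m,vI_d)\big)\le\frac v2
 \int\Big\|\nabla\log\rho(x)+\frac{x-m}v\Big\|^2\rho(x)\,\intd x .
\end{equation}
In Appendix~\ref{app:cdm} we apply it once to each step of \eqref{eq:sampler}
and obtain the following bound.

\begin{proposition}\label{prop:cdm}
In the setting of Section~\ref{sec:review}, let $C$ be a random condition.
Suppose that $p(\cdot|C)$ is almost surely a $C^1$ density and that, for finite
constants $M_2$, $J_1$ and $\eps$,
\[
 \mE\int\|y\|^2p(y|C)\,\intd y\le M_2,\qquad
 \mE\,J(p(\cdot|C))\le J_1,\qquad
 \frac1K\sum_{k=1}^K\mE\,e_k^2(C)\le\eps^2 .
\]
Then, with $\lambda=e^{-aT_g^2/2-bT_g}$,
\begin{align*}
 &\mE\,\KL\big(p(\cdot|C)\,\|\,\hat p(\cdot|C)\big)\\
 &\qquad\lesssim
 \underbrace{\lambda\Big[M_2+\frac{d\lambda}{1-\lambda}\Big]}_{\rm(i)}
 +\underbrace{(T_g+1)^2\eps^2}_{\rm(ii)}
 +\underbrace{h(T_g+1)^3(M_2+d)}_{\rm(iii)}
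 +\underbrace{hJ_1}_{\rm(iv)} .
\end{align*}
\end{proposition}

Term (i) comes from starting the sampler at $\gamma$ instead of $q_K$, and term
(ii) from estimating the score. Term (iii) accounts for the difference between
the Euler coefficients in \eqref{eq:sampler} and the exact ones in
\eqref{eq:forward}. Term (iv) is what remains of the score increments after
telescoping.

\subsection{Error Bound}\label{sec:main}

The next two assumptions are those of \citet{gao2025}.

\begin{assumption}[Lipschitz score of the increments]\label{ass:lip}
For each $n$ and $x$, the law $p_n(\cdot|x)$ has a positive\footnote{Positivity
everywhere is no extra restriction. If the score is Lipschitz on $\{p>0\}$,
then $\log p$ stays bounded along any segment that starts in this set, so the
segment cannot reach a zero of $p$.} $C^2$ density whose score is
$L_n(x)$-Lipschitz, and $L_1(t_n):=\mE L_n(X(t_n))<\infty$.
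\end{assumption}

\begin{assumption}[Score matching error]\label{ass:score}
For each $n$,
$\frac1{K_n}\sum_{k=1}^{K_n}\mE\,e_{n,k}^2(X(t_n))\le\eps^2$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:sde}--\ref{ass:score} hold, with arbitrary horizons
$T_n>0$ and step counts $K_n\ge1$. Put $\lambda_n=e^{-aT_n^2/2-bT_n}$, and let
$V_n$ be as in \eqref{eq:moment}. Then
\begin{align*}
 \KL(P\|\hat P)\lesssim\sum_{n=0}^{N_T-1}\bigg\{
 &\underbrace{\lambda_n\Big[V_n+\frac{d\lambda_n}{1-\lambda_n}\Big]}
 _{\text{initialization}}
 +\underbrace{(T_n+1)^2\eps^2}_{\text{score matching}}\\
 &+\underbrace{\frac{(V_n+d)(T_n+1)^4}{K_n}
 +\frac{d\,T_n\,L_1(t_n)}{K_n}}_{\text{discretization}}\bigg\},
\end{align*}
with a constant that depends only on $a$ and $b$.
\end{theorem}

\begin{proof}
We first bound the Fisher information by the usual integration by parts
\citep[cf.][]{chen2023}. Write $p=p_n(\cdot|x)$ and $s=\nabla\log p$. By
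\eqref{eq:moment}, $p$ has a finite second moment for almost every value $x$ of
$X(t_n)$. Since $s$ is Lipschitz, both $\partial_ip=p\,s_i$ and
$\partial_i^2p=p\,(s_i^2+\partial_is_i)$ are then integrable. Hence
$\int\partial_i^2p=0$ for each $i$, and
\[
 J(p)=-\int p\,\operatorname{div}s\le d\,L_n(x).
\]
Now apply Proposition~\ref{prop:cdm} to each term in
Proposition~\ref{prop:path}, with $C=X(t_n)$, $M_2=V_n$, $J_1=dL_1(t_n)$ and
$h=T_n/K_n$.
\end{proof}

Theorem~1 of \citet{gao2025} is this inequality with the exponents $3$ and $6$
in place of $2$ and $4$, and with the factor
$(1-\lambda_n)^{-1}\le1+1/(bT_n)$ absorbed into the constant. It therefore
follows from Theorem~\ref{thm:main}.

\begin{remark}
The proofs of Lemmas~2 and~4 in \citet{gao2025} treat the horizon as bounded
away from zero, which is how that factor is absorbed. Their constant must
depend on such a lower bound, so nothing is lost by displaying the factor. To
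see this, take $d=N_T=K_0=\Delta t=1$, $X=\sqrt\ell\,W$, $T_0=\ell$ and the
exact score, and let $\ell\downarrow0$. Then $L_1(t_0)=1/\ell$, and without the
factor the right-hand side stays bounded. However, $\delta_1\sim b\ell$ and
$q_1$ is centered Gaussian with variance $\sim(1+b)\ell$. By
\eqref{eq:sampler}, the output is centered Gaussian with variance tending to
$(1+b)^{-2}$. The target is $\cN(0,\ell)$, so $\KL(P\|\hat P)\to\infty$.
\end{remark}

\begin{remark}
Assumption~\ref{ass:lip} can be replaced by the requirement that the densities
$p_n(\cdot|x)$ be $C^1$ with $\mE\,J(p_n(\cdot|X(t_n)))<\infty$. This
expectation then takes the place of $dL_1(t_n)$. For instance, a nondegenerate
one-dimensional geometric Brownian motion with $x(0)>0$ violates
Assumption~\ref{ass:lip}. It meets the weaker requirement, because
$J(p_n(\cdot|x))$ is a finite multiple of $x^{-2}$ and $\mE X(t_n)^{-2}<\infty$.
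\end{remark}

\section{Conclusions}\label{sec:conclusion}

The KL bound of \citet{gao2025} rests on two facts about a single step. The
sampler's kernel is Gaussian and so satisfies a logarithmic Sobolev inequality,
and the relative score after a noising step is a multiple of the conditional
expectation of the relative score before it. Neither fact depends on the
linear schedule or the uniform grid, so the same argument may be useful for
other samplers with Gaussian steps.

\appendix

\section{Proof of Proposition~\ref{prop:path}}\label{app:path}

The chains $(X(t_n))$ and $(\hat X(t_n))$ are Markov and start at the same
point. Their kernels at $x$ are the translates by $x$ of $p_n(\cdot|x)$ and
$\hat p_n(\cdot|x)$. A common translation does not change the KL divergence, so
the claim is \eqref{eq:chain}. \qed

\section{Proof of Proposition~\ref{prop:cdm}}\label{app:cdm}

For almost every value $c$ of $C$, the density $q_0=p(\cdot|c)$ is $C^1$ and
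the quantities $M=\int\|y\|^2q_0(y)\,\intd y$, $J(q_0)$ and $e_k^2(c)$ are
finite. Fix such a $c$ and drop it from the notation. By \eqref{eq:forward},
$\mE\|Y_k\|^2\le M+d$ for all $k$. Define the score, the relative score and the
relative Fisher information along the forward chain by
\[
 S_k=\nabla\log q_k(Y_k),\qquad R_k=S_k+Y_k,\qquad F_k=\mE\|R_k\|^2,
\]
so that $F_0\le2J(q_0)+2M$. Put $\hat S_k=s_\theta(\tau_k,Y_k)$. Let
$\pi_k(\cdot|y)$ be the density of $Y_{k-1}$ given $Y_k=y$. The error of step
$k$ of the sampler is
\[
 \cE_k=\mE\,\KL\big(\pi_k(\cdot|Y_k)\,\|\,\cN(m_k,\delta_kI_d)\big),
 \qquad m_k=(1+\delta_k/2)Y_k+\delta_k\hat S_k .
\]

The first lemma collects classical facts: Tweedie's formula \citep{efron2011},
a form of the score projection identity of \citet{stam1959} and
\citet{blachman1965}, and the resulting decay of Fisher information. The second
lemma is the main estimate.

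\begin{lemma}\label{lem:score}
For $1\le k\le K$, we have $\mE[\xi_k|Y_k]=-\sigma_kS_k$ and
$\alpha_k\mE[R_{k-1}|Y_k]=R_k$. Consequently,
\[
 \mE\|S_k\|^2\le d/\sigma_k^2,\qquad F_k\le\alpha_k^2F_{k-1},\qquad
 \mE\|R_{k-1}-R_k\|^2\le F_{k-1}-F_k .
\]
\end{lemma}

\begin{lemma}\label{lem:step}
For $1\le k\le K$, with $w_k=\min\{\delta_k,1\}$,
\[
 \cE_k\lesssim w_k(F_{k-1}-F_k)+\delta_ke_k^2+\delta_k^2(M+d).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cdm}]
The reversed sequence $(Y_K,\dots,Y_0)$ is a Markov chain with kernels $\pi_k$.
Compare it with $(Z_K,\dots,Z_0)$ by \eqref{eq:chain}, as in \citet{ho2020}.
Passing to the last coordinate cannot increase the KL divergence, so
\begin{equation}\label{eq:split}
 \KL(q_0\|\hat p)\le\KL(q_K\|\gamma)+\sum_{k=1}^K\cE_k .
\end{equation}
Given $Y_0$, the law of $Y_K$ is $\cN(\sqrt\lambda\,Y_0,(1-\lambda)I_d)$. As in
\citet{benton2024}, convexity of the KL divergence gives
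\begin{equation}\label{eq:init}
 2\,\KL(q_K\|\gamma)\le\lambda M+d\Big(\log\frac1{1-\lambda}-\lambda\Big)
 \le\lambda M+\frac{d\lambda^2}{1-\lambda}.
\end{equation}

It remains to sum Lemma~\ref{lem:step}. Since $\delta_k=bh+akh^2$, we have
$0\le w_{k+1}-w_k\le ah^2$. Also $w_1\le(a+b)h$ if $h\le1$, and $w_1\le h$
otherwise. Lemma~\ref{lem:score} and $\alpha_k^2\le e^{-bh}$ give
$F_k\le e^{-bkh}F_0$. Summation by parts yields
\[
 \sum_{k=1}^Kw_k(F_{k-1}-F_k)\le w_1F_0+ah^2\sum_{k=1}^{K-1}F_k
 \le\Big(w_1+\frac{ah^2}{e^{bh}-1}\Big)F_0\lesssim hF_0 .
\]
For the other two terms we use $\delta_k\lesssim h(T_g+1)$ and $Kh=T_g$.
Together with $F_0\le2J(q_0)+2M$, this gives
\begin{equation}\label{eq:sum}
 \sum_{k=1}^K\cE_k\lesssim hJ(q_0)+\frac{(T_g+1)^2}K\sum_{k=1}^Ke_k^2
 +h(T_g+1)^3(M+d).
\end{equation}
Insert \eqref{eq:init} and \eqref{eq:sum} into \eqref{eq:split}, and average
over the condition.
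\end{proof}

\subsection{Proof of Lemma~\ref{lem:score}}

We argue by induction on $k$, so we may assume that $q_{k-1}$ is $C^1$ and
$F_{k-1}<\infty$. In particular,
$\int\|\nabla q_{k-1}\|=\mE\|S_{k-1}\|<\infty$. The joint density of
$(Y_{k-1},Y_k)$ is
\[
 u(x,y)=q_{k-1}(x)\,\cN(y;\alpha_kx,\sigma_k^2I_d).
\]
At the point $(x,y)=(Y_{k-1},Y_k)$,
\begin{equation}\label{eq:bayes}
 \nabla_x\log\pi_k(x|y)=\nabla_x\log u=S_{k-1}+\frac{\alpha_k}{\sigma_k}\xi_k,
 \qquad \nabla_y\log u=-\frac{\xi_k}{\sigma_k}.
\end{equation}
The Gaussian factor and its gradient are bounded. Hence $q_k$ is $C^1$ with
$\nabla q_k(y)=\int\nabla_yu\,\intd x$. For the same reason $u(\cdot,y)$ and
its gradient are integrable, so $\int\nabla_xu\,\intd x=0$. Dividing these two
identities by $q_k(y)$ and using \eqref{eq:bayes}, we get
\[
 \mE[\xi_k|Y_k]=-\sigma_kS_k,\qquad
 \mE[S_{k-1}|Y_k]=-\frac{\alpha_k}{\sigma_k}\mE[\xi_k|Y_k]=\alpha_kS_k .
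\]
Since $\alpha_kY_{k-1}=Y_k-\sigma_k\xi_k$, it follows that
\[
 \alpha_k\mE[R_{k-1}|Y_k]=\alpha_k^2S_k+Y_k+\sigma_k^2S_k=R_k .
\]
Jensen's inequality now gives the first two bounds. For the third,
$\mE\langle R_{k-1},R_k\rangle=F_k/\alpha_k\ge F_k$, and we expand the square.
\qed

\subsection{Proof of Lemma~\ref{lem:step}}

Drop the index $k$ from $\alpha$, $\sigma$, $\delta$ and $\xi$. We have
$\alpha^2=e^{-\eta}$ with $\eta=\delta-ah^2/2$. From $\delta\ge bh$ we get
$\eta=\delta+O(\delta^2)$, and from $\delta\ge ah^2$ we get $\eta\ge\delta/2$.
Therefore
\begin{equation}\label{eq:coef}
 \alpha=1-\frac\delta2+O(\delta^2),\qquad \sigma^2=\delta+O(\delta^2),\qquad
 \sigma^2\ge1-e^{-\delta/2}\ge\frac{w_k}3 .
\end{equation}

\paragraph{The case $\delta\le1$.}
Apply \eqref{eq:lsi} with $\rho=\pi_k(\cdot|Y_k)$, $m=m_k$ and $v=\delta$, and
take expectations. By \eqref{eq:bayes},
\[
 \cE_k\le\frac\delta2\,\mE\Big\|S_{k-1}+\frac\alpha\sigma\xi
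 +\frac{Y_{k-1}-m_k}\delta\Big\|^2
 =\frac\delta2\,\mE\big\|(R_{k-1}-R_k)+(S_k-\hat S_k)+A\big\|^2,
\]
where, using $Y_k=\alpha Y_{k-1}+\sigma\xi$,
\begin{align*}
 A&=\frac{(1-\delta)Y_{k-1}-(1-\delta/2)Y_k}\delta+\frac\alpha\sigma\xi\\
  &=\frac{1-\delta-\alpha(1-\delta/2)}\delta\,Y_{k-1}
   +\frac{\alpha\delta-\sigma^2(1-\delta/2)}{\delta\sigma}\,\xi .
\end{align*}
By \eqref{eq:coef}, both numerators in the last line are $O(\delta^2)$, and
$\sigma^2\ge\delta/3$. Thus
\[
 \mE\|A\|^2\lesssim\delta^2(M+d)+\delta d\lesssim\delta(M+d).
\]
Moreover, $\mE\|S_k-\hat S_k\|^2=e_k^2$, and
$\mE\|R_{k-1}-R_k\|^2\le F_{k-1}-F_k$ by Lemma~\ref{lem:score}. The claim
follows from $\|x+y+z\|^2\le3(\|x\|^2+\|y\|^2+\|z\|^2)$.

\paragraph{The case $\delta>1$.}
Here a crude estimate suffices. Apply \eqref{eq:lsi} with $m=0$ and $v=1$, and
change the reference measure by means of
\[
 \log\frac{\gamma(x)}{\cN(x;m_k,\delta I_d)}
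 \le\frac d2\log\delta+\frac{\|x-m_k\|^2}{2\delta}.
\]
This gives
\[
 \cE_k\le\frac12\mE\Big\|R_{k-1}+\frac\alpha\sigma\xi\Big\|^2
 +\frac d2\log\delta+\frac{\mE\|Y_{k-1}-m_k\|^2}{2\delta}.
\]
Since $\sigma^2\ge1/3$, Lemma~\ref{lem:score} shows that
$F_{k-1}\le3(F_{k-1}-F_k)$ and $\mE\|\hat S_k\|^2\le6d+2e_k^2$. The first term
is therefore at most $3(F_{k-1}-F_k)+2d$, and the other two are
$\lesssim\delta(M+d+e_k^2)$. As $w_k=1$ and $\delta\le\delta^2$, the claim
follows. \qed

\end{document}
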